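# Marginalized DAGs over Compound Variables: Which Relations They Represent, and at What Cost

Claude

*Autonomous unpublished manuscript*

#### Abstract

We determine which independence relations on $n$ variables are given by d-separation in some finite DAG, when the variables are disjoint sets of vertices of unrestricted size and all other vertices are hidden. The criterion gives a test that runs in time $2^{O(n\log n)}$ and a representing DAG with $2^{O(n\log n)}$ vertices. Both exponents have the optimal order, the first under the Exponential Time Hypothesis and the second unconditionally. For a relation given by the list of its elementary triplets, the problem is PSPACE-complete. It is also PSPACE-complete to decide whether a Boolean combination of independence statements about disjoint sets and single vertices is a sound axiom for d-separation.

## 1 Introduction

Paz [11] asked whether every independence relation induced by a probability distribution (PD) is the marginal of the relation of a directed acyclic graph (DAG). His counterexample is the relation $\{(x;y|\emptyset),(x;y|z)\}$ on three variables. The argument depends on $z$ being a single vertex. If $z$ stands for a pair $(z_1,z_2)$, then the DAG $x\to z_1,\ y\to z_2$ represents this relation exactly.

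A measured variable often has components, just as it often has unmeasured causes. This paper therefore takes up the question for *compound* variables, each of which is a set of vertices. Neither the number of components nor the number of hidden vertices is bounded, so it is not evident that representability is decidable.

For single-vertex variables the situation is understood. The marginalized relations are described by the ancestral graphs of Richardson and Spirtes [14, 2002], and Sadeghi [15, 2017] gave conditions for a relation to be represented by such a graph. For compound variables, Parviainen and Kaski [10, 2017] and Wahl, Ninad and Runge [18, 2024] showed that the relation need not be represented by a graph on the variables themselves. The cluster DAGs of Anand et al. [1, 2023] describe the independencies shared by all DAGs with a given quotient graph. To our knowledge, the relations that actually occur have not been characterized.

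The question also bears on the axioms of d-separation. The axioms listed by Pearl [12, 1988] are mostly statements about sets of vertices, that is, about compound variables. Geiger [3, 1987] showed that no bounded system of Horn rules is complete for DAGs. For discrete probabilistic independence the soundness of a rule is undecidable, by Li [8, 2023] and Kühne and Yashfe [7, 2022].

Our main result is a necessary and sufficient condition for representability, with a procedure that tests it (Theorem 1) and matching lower bounds (Theorem 2). In particular, the smallest DAG that represents a relation can be superpolynomially larger than the full truth table of the relation. We also show that soundness of an axiom for d-separation is decidable and PSPACE-complete (Theorem 3).

Two ideas in the upper bounds are borrowed. Unfolding walks into paths is the method used for containment of path queries by Calvanese et al. [2, 2000]. The recency list of Section 3.2 is the latest appearance record of Gurevich and Harrington [4, 1982]. The lower bounds rest on Lemma 3, which stores a permutation of $s$ objects using only $O(s)$ variables.

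## 2 Preliminaries

### 2.1 Definitions and notations

$N$ denotes a set of $n$ variables. A *triplet* $(X;Y|Z)$ consists of disjoint subsets of $N$ with $X,Y$ nonempty, and is identified with $(Y;X|Z)$. It is *elementary* if $X$ and $Y$ are singletons. A *relation* is a set of triplets. Symmetric difference is written $\triangle$.

A *walk* in a directed graph may use arcs in either direction and may repeat vertices. An interior occurrence of a vertex is a *collider* if both adjacent arcs of the walk point into it. A walk is *active given* a vertex set $C$ if its colliders are in $C$ and its other interior occurrences are outside $C$.

In a DAG, two vertices outside $C$ are joined by such a walk if and only if they are d-connected given $C$ (Shachter [16, 1998], Koster [6, 2002]). Recall that d-connection means that some path between them has all its noncolliders outside $C$, and has each collider in $C$ or an ancestor of a vertex in $C$.

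### 2.2 Compound DAG-model

A *compound DAG* over $N$ is a finite DAG together with pairwise disjoint nonempty vertex sets $V_a$, one for each $a\in N$. The vertices of $V_a$ have *label* $a$, and unlabelled vertices are *hidden*. Arcs between two of these sets may run in both directions. Put $V_X=\bigcup_{a\in X}V_a$.

A walk is *$Z$-active* if it is active given $V_Z$. The triplet $(X;Y|Z)$ *holds* if no $Z$-active walk joins $V_X$ to $V_Y$. The triplets that hold form the relation of the compound DAG. This relation is PD-induced, since every DAG has a discrete distribution with exactly its independencies (Meek [9, 1995]).

By the definition, $(X;Y|Z)$ holds if and only if $(a;b|Z)$ holds for all $a\in X$ and $b\in Y$. A relation without this property cannot be represented, and a relation with it is determined by its elementary triplets. We therefore call a set $E$ of elementary triplets *representable* if it is exactly the set of elementary triplets that hold in some compound DAG.

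### 2.3 Spacing systems

Regard $N$ as an alphabet. A *rule* is a triple $(a,b,B)$, symmetric in $a$ and $b$, where $a\ne b$ and $B\subseteq N\setminus\{a,b\}$. A word *obeys* the rule if a letter of $B$ lies between any occurrence of $a$ and any occurrence of $b$. A set of rules is a *spacing system*, and a word that obeys all of them is *legal*. A word *from $a$ to $b$* begins with $a$ and ends with $b$. A *factor* is a contiguous part of a word.

**Remark 1.** Take a condition on the set of letters between $a$ and $b$ that is preserved when the set grows and that mentions only $m$ letters, none of them $a$ or $b$. Its conjunctive normal form expresses it by at most $2^m$ rules.

**Remark 2.** Factors and reversals of a legal word are legal. So is any word obtained by moving back and forth along a legal word, with pauses allowed, because a move from one position to another passes all the positions between them.

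## 3 Deciding Which Relations Are Representable

### 3.1 Preliminary simplification

For a set $E$ of elementary triplets and $Z\subseteq N$, define the spacing system

$$E_Z=\bigl\{(a',\,b',\,(Z\triangle Z')\setminus\{a',b'\}) : (a';b'|Z')\in E\bigr\}.$$

The *word of a walk* is the sequence of labels along it, with hidden vertices skipped.

**Lemma 1.** If all triplets of $E$ hold in a compound DAG, then the word of every $Z$-active walk is legal for $E_Z$.

*Proof.* Suppose that the word violates the rule coming from $(a';b'|Z')\in E$, and take a shortest violating factor. Its ends are $a'$ and $b'$, and its interior avoids $a'$, $b'$ and $Z\triangle Z'$. An interior vertex of the corresponding subwalk is therefore in $V_Z$ exactly when it is in $V_{Z'}$. So this subwalk is $Z'$-active and joins $V_{a'}$ to $V_{b'}$, a contradiction. □

For the converse, let $w=w_1\cdots w_m$ be a word whose end letters are outside $Z$. Define a compound DAG $P(w,Z)$ as follows.

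1. Form a path $v_1,h_1,v_2,\dots,h_{m-1},v_m$, where $v_i$ has label $w_i$ and the $h_i$ are hidden.
2. Orient $h_i\to v_{i+1}$ for every $i$. Orient $v_i\leftarrow h_i$ if $w_i\in Z$, and $v_i\to h_i$ otherwise.
3. Add one isolated vertex with each label.

The colliders of the path are exactly the $v_i$ with $w_i\in Z$.

**Lemma 2.** Let $(a;b|Z)$ be an elementary triplet, and let $w$ be a word from $a$ to $b$ that is legal for $E_Z$. Then all triplets of $E$ hold in $P(w,Z)$, and $(a;b|Z)$ does not.

*Proof.* The whole path is $Z$-active, so $(a;b|Z)$ fails. Suppose that $(a';b'|Z')\in E$ also fails. Then some subpath from $V_{a'}$ to $V_{b'}$ is d-connecting given $V_{Z'}$. Its colliders have no children, so they belong to $V_{Z'}$, while its noncolliders do not. Thus an interior label of the subpath is in $Z$ exactly when it is in $Z'$. This violates a rule of $E_Z$. □

### 3.2 Procedure W: For constructing a compound DAG

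The *recency list* of a word lists its distinct letters in order of last occurrence, the most recent first.

*Input:* a set $E$ of elementary triplets over $N$.

1. For each elementary triplet $(a;b|Z)\notin E$, do the following.

   1.1. Form a directed graph whose nodes are the nonempty lists of distinct letters. A move chooses a letter $c$ and brings it to the front, inserting it if it is absent. The move is permitted if, for every rule $(a',c,B)\in E_Z$ with $a'$ ahead of $c$, some letter of $B$ is ahead of $a'$. When $c$ is absent, every listed letter counts as ahead of it.

   1.2. Find a shortest sequence of permitted moves from the list $(a)$ to a list beginning with $b$. If there is none, stop and reject $E$.

   1.3. Let $w$ be $a$ followed by the chosen letters, and construct $P(w,Z)$.

2. Output the disjoint union of the constructed DAGs, together with one isolated vertex with each label.

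### 3.3 Two examples

Let $E=\{(x;y|\emptyset),(x;y|z)\}$. All rules concern the pair $x,y$, and all missing triplets concern $x,z$ or $y,z$. The words $xz$ and $yz$ are legal, so $E$ is accepted.

Next let $N=\{a,b,c,d\}$, and suppose that $E$ contains $(a;b|\emptyset)$, $(a;d|bc)$ and $(b;c|ad)$. For $Z=\{c,d\}$ these give the rules
$$(a,b,\{c,d\}),\qquad (a,d,\{b\}),\qquad (b,c,\{a\}).$$
A shortest legal word from $a$ to $b$ has neither $a$ nor $b$ in its interior. The last two rules then exclude $d$ and $c$, while the first requires one of them. By Lemma 1, every compound DAG therefore satisfies
$$(a;b|\emptyset)\ \wedge\ (a;d|bc)\ \wedge\ (b;c|ad)\ \Longrightarrow\ (a;b|cd).$$

This implication fails for a regular Gaussian distribution. Let $a,b$ be independent standard normal variables, and give $(c,d)$ a conditional density proportional to $\exp(-c^2-d^2+cd+ac+bd)$. The joint log-density has no $ad$ or $bc$ term, but it has the term $-ab/3$. This is a chain graph model, of the kind separated from marginalized DAGs over single-vertex variables by Richardson [13, 1998]. Compound variables do not remove that obstruction.

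### 3.4 Correctness – Main Theorem

**Theorem 1.** A set $E$ of elementary triplets over $n$ variables is representable by a compound DAG if and only if, for every elementary triplet $(a;b|Z)\notin E$, some word from $a$ to $b$ is legal for $E_Z$.

Procedure W decides this in time $2^{O(n\log n)}$. When it accepts, it outputs a representing disjoint union of paths with $2^{O(n\log n)}$ vertices. The decision can also be made in space polynomial in $n+|E|$.

*Proof.* The condition is necessary by Lemma 1. Suppose that it holds, and take the disjoint union of one DAG $P(w,Z)$ for each missing triplet, with an isolated vertex for each label. A triplet holds in a disjoint union exactly when it holds in every part. By Lemma 2 the union represents $E$.

Now append a letter $c$ to a legal word, and consider a rule $(a',c,B)$. If $a'$ is absent, or if the last $a'$ precedes an earlier $c$, the rule is still obeyed. Otherwise it is obeyed exactly when a letter of $B$ follows the last $a'$, that is, when such a letter is ahead of $a'$ in the recency list. Hence the sequences of permitted moves spell exactly the legal words that begin with $a$.

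There are fewer than $3\,n!$ lists and fewer than $n^22^n$ elementary triplets. This gives the bounds on time and size. Each search can be done nondeterministically while storing a single list, and hence in polynomial space by Savitch's theorem. The missing triplets can be examined one after another in the same space. □

## 4 Matching Lower Bounds

Procedure W searches through permutations of the variables, although the relation mentions only subsets of them. This section shows that the resulting factor $\log n$ in the exponent is needed.

### 4.1 Storing a permutation

Fix $s\ge2$. Take *position letters* $p_0,q_1,p_1,\dots,q_s,p_s$, in this order. For each $u\in\{1,\dots,s\}$ take three letters $u^-,u^0,u^+$, said to have *value* $u$. Using Remark 1, impose the following conditions.

- **R1.** Between two position letters occur all the position letters that lie between them in the order above.
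- **R2.** Between $p_{i-1}$ and $q_i$ occurs a letter $u^-$. Between $q_i$ and $p_i$ occurs a letter $u^+$.
- **R3.** Between letters of different values occurs a $p$-letter.
- **R4.** Between a letter $u^0$ and a $p$-letter occurs a $q$-letter.
- **R5.** For $u\neq v$, one of $u^0,v^0$ occurs between $u^-$ and $v^-$, and one of them occurs between $u^+$ and $v^+$.
- **R6.** For $i<j$, letters of at least $j-i+1$ different values occur between $q_i$ and $q_j$.

For a permutation $\pi$ of $\{1,\dots,s\}$, let $T_\pi$ be $p_0$ followed, for $i=1,\dots,s$, by
$$\pi(i)^-\ q_i\ \pi(i)^0\ q_i\ \pi(i)^+\ p_i .$$
Each $T_\pi$ satisfies R1–R6. We show that no legal word can pass from one permutation to another.

The $p$-letters cut a legal word into *cells*, which may be empty. They have the following properties.

- **F1.** A cell contains at most one distinct $q$-letter, and letters of at most one value (R1, R3).
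- **F2.** The indices of two $p$-letters bounding a cell differ by at most one. If these letters are $p_{i-1}$ and $p_i$, the cell contains $q_i$. A $p$-letter bounding a cell that contains $q_i$ is $p_{i-1}$ or $p_i$ (R1).
- **F3.** Let a cell containing $q_i$ be bounded on one side by $p_i$. Between this $p_i$ and the nearest $q_i$ of the cell there is a letter $u^+$ and no letter $u^0$. The same holds with $p_{i-1}$ and $u^-$ (R2, R4).
- **F4.** A cell that is bounded by a $p$-letter and contains a letter $u^0$ contains a $q$-letter (R4).

A cell *records* $(i,u)$ if it contains $q_i$ and a letter of value $u$.

**Lemma 3.** If cells of a word satisfying R1–R6 record $(i,u)$ and $(j,v)$, then $i=j$ if and only if $u=v$.

*Proof.* Call two records *inconsistent* if they violate the statement. By F1 they come from different cells. Choose such cells $C,C'$, with $C$ first, that have as few cells between them as possible. By F3 and F4, an intermediate cell containing a $q$-letter or a letter with superscript $0$ has a record. By minimality, these records are consistent with each other and with those of $C$ and $C'$.

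*Case 1: the records are $(i,u)$ and $(i,v)$ with $u\ne v$.* No intermediate record has position $i$, since it would be inconsistent with $C$ or with $C'$. Consequently none has value $u$ or $v$. So the intermediate cells contain none of $q_i,u^0,v^0$.

By F2, the sequence of $p$-letters from $C$ to $C'$ never steps between $p_{i-1}$ and $p_i$. The letter that closes $C$ therefore equals the letter that opens $C'$. By F3, there are letters of values $u$ and $v$ with the same sign, one after the last $q_i$ of $C$ and one before the first $q_i$ of $C'$. Neither $u^0$ nor $v^0$ occurs between them. This contradicts R5.

*Case 2: the records are $(i,u)$ and $(j,u)$ with $i\ne j$.* After reversing the word if necessary, we may assume that $C$ records $(i,u)$ and $i<j$. An intermediate record with position $i$ or $j$ would be inconsistent with $C$ or with $C'$, so there is none. By F2, the $p$-letters from $C$ to $C'$ begin with $p_i$, end with $p_{j-1}$, and have all their indices in $[i,j-1]$.

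The intermediate records thus have positions strictly between $i$ and $j$, with one value for each position. Including $u$, the cells from $C$ to $C'$ record at most $j-i$ values. By R6, some intermediate cell $J$ contains a letter of a value $w$ that none of these cells records. The cell $J$ has no $q$-letter. It is therefore bounded on both sides by the same $p_h$, where $i\le h<j$, and by F4 the letter is $w^+$ or $w^-$.

Suppose that it is $w^+$. Let $G$ be the last cell before $J$ that contains $q_h$. If $h=i$ then $G=C$, and otherwise F2 shows that $G$ lies between $C$ and $J$. Let $G$ record $(h,t)$, so that $t\ne w$. No step between $p_{h-1}$ and $p_h$ occurs between $G$ and $J$, so $G$ is closed by $p_h$. By F3, $G$ contains a letter $t^+$ that is not followed in $G$ by $t^0$.

There is no $w^0$ between this $t^+$ and the $w^+$ in $J$, because $w$ is not recorded. There is no $t^0$ either: its cell would record $t$ at a position other than $h$, and would form with $G$ a closer inconsistent pair. This contradicts R5.

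If the letter is $w^-$, take instead the first cell after $J$ that contains $q_{h+1}$. It comes no later than $C'$ and is opened by $p_h$. The same argument applies to its letter $t^-$. □

### 4.2 Simulating changes of registers

A *register problem* consists of the following data.

- There are $r$ registers, each of the first or the second kind. Each holds a permutation of $\{1,\dots,s\}$.
- There are three sets $\mathcal C,\mathcal C_0,\mathcal C_1$, containing $K$ constraints in all. A *constraint* names one register of each kind and a set of allowed pairs of permutations. Every register is named in $\mathcal C$.

A *solution of length $m\ge1$* is a sequence $\alpha_1,\dots,\alpha_m$ of assignments that satisfy $\mathcal C$, in which consecutive assignments differ in at most one register, $\alpha_1$ satisfies $\mathcal C_0$, and $\alpha_m$ satisfies $\mathcal C_1$.

**Lemma 4.** From a register problem one can construct a spacing system on $n=O(rs+s^2+K)$ letters, in time $n^{O(1)}2^{O(s^2)}$, with two letters $x,y$ such that:

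(i) if the problem has a solution, there is a legal word from $x$ to $y$;

(ii) a legal word of length $m$ from $x$ to $y$ yields a solution of length at most $m$.

*Proof.* Give each register $X$ its own copy of the alphabet of Section 4.1 and a letter $\rho_X$. Add letters $x,y,\#$ and one letter for each constraint. Finally add letters $e_{iu}$ and $e'_{iu}$ for $1\le i,u\le s$, which are shared by all registers. Call $x$, $y$ and the $\rho_X$ *control letters*. The conditions are as follows.

- **S1.** Each register $X$ has the rules R1–R6, with $\rho_X$ added to the set $B$ of every rule.
- **S2.** Let $X$ be of the first kind. Between $e_{iu}$ and a $p$-letter of $X$ there occurs either $\#$, or both the letter $q_i$ of $X$ and a letter of $X$ of value $u$. The same holds for the second kind with $e'_{iu}$.
- **S3.** Let $c$ be the letter of a constraint on $X,X'$. Between $c$ and $\#$ occur the letters $p_0$ of $X$ and of $X'$ and, for some allowed pair $(\pi,\pi')$, all the letters $e_{i\pi(i)}$ and $e'_{i\pi'(i)}$.
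- **S4.** Between two different control letters occur $\#$ and all the letters of $\mathcal C$. If one of the two is $x$, the letters of $\mathcal C_0$ occur as well. If one is $y$, so do the letters of $\mathcal C_1$.

Remark 1 gives the stated bound on the construction.

(i) Let $\hat T_\pi$ be $T_\pi$ with $e_{i\pi(i)}$ inserted after each $\pi(i)^0$. For a register of the second kind, insert $e'_{i\pi(i)}$ instead. Suppose that an assignment $\alpha$ satisfies a constraint $c$ on $X,X'$. Let $U$ be $\hat T_{\alpha(X)}$ in the alphabet of $X$, followed by $\hat T_{\alpha(X')}$ in the alphabet of $X'$. The *check* of $c$ is the word $\#\,U\,c\,U^{\rm rev}\,\#$.

Given a solution, let $S_k$ be the concatenation of the checks of $\mathcal C$ under $\alpha_k$. Include the checks of $\mathcal C_0$ in $S_1$ and those of $\mathcal C_1$ in $S_m$. Consider the word
$$x\ S_1\ \rho_{X_1}\ S_2\ \rho_{X_2}\cdots S_m\ y,$$
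where $\alpha_k$ and $\alpha_{k+1}$ agree outside $X_k$. Within a factor free of $\rho_X$, the letters of $X$ run back and forth along a single $T_\pi$. So S1 holds by Remark 2. Within a check, each $e_{iu}$ or $e'_{iu}$ is enclosed by $u^-q_i$ and $q_iu^+$ of its register, and $\#$ separates it from all other registers of the same kind. So S2 holds. S3 and S4 hold by construction.

(ii) Pass to a factor in which $x$ and $y$ occur only at the ends. A *stage* is the factor between two consecutive occurrences of control letters, provided that these two letters are different.

Let $c$ be a constraint on $X,X'$ that S4 requires in a given stage. The stage contains $c$ and $\#$, so it contains a factor free of $\#$ that satisfies S3 for some allowed pair $(\pi,\pi')$. For each $i$, choose in this factor an occurrence of $e_{i\pi(i)}$ and a nearest $p$-letter of $X$. By S2, the letter $q_i$ of $X$ and a letter of $X$ of value $\pi(i)$ lie between them. Hence the subsequence of letters of $X$ has a cell that records $(i,\pi(i))$. The same holds for $X'$ and $\pi'$.

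In any factor free of $\rho_X$, the subsequence of letters of $X$ satisfies R1–R6. By Lemma 3, all permutations obtained for $X$ in such a factor coincide. Each stage therefore defines one assignment, and it satisfies $\mathcal C$. The first also satisfies $\mathcal C_0$, and the last satisfies $\mathcal C_1$. Only one distinct control letter $\rho_X$ occurs between two successive stages, so their assignments agree outside $X$. □

### 4.3 From a spacing system to a relation

Theorem 1 requires a word for every missing triplet. The next lemma makes all these requirements depend on a single given word problem.

**Lemma 5.** From a spacing system with $n$ letters and $M\ge2$ rules, and two letters $x\ne y$, one can construct in polynomial time a set $E$ of elementary triplets on $n+\lceil\log_2M\rceil+2$ variables that is representable if and only if there is a legal word from $x$ to $y$.

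*Proof.* Let $N$ be the given alphabet. Delete $x$ and $y$ from the set $B$ of every rule. This does not change the answer, since a shortest legal word has these letters only at its ends.

Add new variables $x^*,y^*$ and a set $A$ of $\lceil\log_2M\rceil$ further variables. Give the rules $C$ distinct codes $h(C)\subseteq A$. Let $E$ consist of the following triplets:

1. $(a;b\,|\,B\cup h(C))$, for each rule $C=(a,b,B)$;
2. $(x^*;d\,|\,\{y^*\}\cup A')$, for $d\in A$ and $A'\subseteq A\setminus\{d\}$;
3. $(x^*;y^*\,|\,\{x\}\cup A')$ and $(x^*;y^*\,|\,\{y\}\cup A')$, for $A'\subseteq A$.

Suppose that $E$ is representable. Since $(x^*;y^*|\emptyset)\notin E$, some word from $x^*$ to $y^*$ is legal for $E_\emptyset$. Take a shortest one. By (2) it contains no letter of $A$, and by (3) it contains $x$ and $y$. By (1) its interior obeys the original rules. A factor of it, reversed if necessary, is the required word.

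Conversely, let $W$ be a legal word from $x$ to $y$, and let $(a;b|Z)\notin E$. We give a word joining $a$ and $b$ that is legal for $E_Z$. If no triplet of $E$ concerns this pair, take $ab$. Three cases remain.

*Both $a$ and $b$ are in $N$.* If $Z$ contains some $g\in\{x^*,y^*\}$, take $agb$. Otherwise let $\delta$ be a word listing all of $A$. For each rule $C$ with $h(C)\ne Z\cap A$, the word $\delta$ contains a letter from the set of the corresponding rule of $E_Z$. So $a\delta b$ is legal unless some rule $C=(a,b,B)$ has code $Z\cap A$. In that case $Z\cap N\ne B$, because $(a;b|Z)\notin E$. Choose $c\in(Z\cap N)\triangle B$ and take $a\delta c\delta b$. The letter $c$ satisfies the rule coming from $C$, and $\delta$ satisfies the others.

*The pair is $x^*,d$ with $d\in A$.* If $Z$ contains a letter $c\in N$, take $x^*cd$. Otherwise $Z\subseteq A$ by (2), and $x^*Wy^*d$ is legal.

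*The pair is $x^*,y^*$.* If $Z$ contains a letter $c\in N\setminus\{x,y\}$, take $x^*cy^*$. Otherwise $Z\cap N$ is $\emptyset$ or $\{x,y\}$, by (3). Each rule of $E_Z$ coming from (1) then retains its original set $B$, and each one coming from (3) has $x$ or $y$ in its set. So $x^*Wy^*$ is legal.

By Theorem 1, $E$ is representable. □

### 4.4 The lower bounds

We use two published results.

- Wrochna [19, 2018] proved that there is a fixed directed graph $H$ for which the following problem is PSPACE-complete. Given the vertex sequences of two directed walks of equal length in $H$, decide whether one can be turned into the other by changing one entry at a time, so that every intermediate sequence is a directed walk.
- Impagliazzo, Paturi and Zane [5, 2001] showed that the Exponential Time Hypothesis (ETH) excludes an algorithm with running time $2^{o(m)}$ for 3-coloring graphs with $m$ vertices.

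**Theorem 2.**

(a) Deciding whether a listed set of elementary triplets is representable by a compound DAG is PSPACE-complete.

(b) Under ETH, this problem cannot be decided in time $2^{o(n\log n)}$.

(c) There is a constant $\kappa>0$ such that, for all large $n$, some representable relation on $n$ variables requires at least $2^{\kappa n\log n}$ labelled vertices in every compound DAG that represents it.

*Proof.* (a) Membership follows from Theorem 1. For hardness, fix $s\geq 2$ with $s!\ge|V(H)|$, and encode the vertices of $H$ by distinct permutations. We may assume that the given sequences have at least two entries. Use one register for each entry, with the kinds alternating. Let $\mathcal C$ require consecutive entries to form an arc, and let $\mathcal C_0,\mathcal C_1$ prescribe the two given sequences. Since $s$ is fixed, Lemmas 4 and 5 give a polynomial reduction.

(b) Given a graph with $m$ vertices, take the least $s$ with $s\lfloor\log_3 s!\rfloor\ge m$. Then $s^2\log s=\Theta(m)$. Divide the vertices into $s$ groups, each small enough for its 3-colorings to be encoded by distinct permutations.

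Give each group one register of each kind, and require these two registers to encode the same proper coloring of the group. For registers of different kinds and different groups, require the edges between the groups to be properly colored. These $s^2$ constraints form $\mathcal C$, and $\mathcal C_0=\mathcal C_1=\emptyset$. A solution exists exactly when the graph is 3-colorable.

Lemmas 4 and 5 produce an equivalent instance on $n=O(s^2)$ variables, in time $2^{O(s^2)}=2^{o(m)}$. Since $n\log n=O(m)$, the assertion follows.

(c) Let $s\ge3$ and $d=s!$, and number the permutations $0,\dots,d-1$. Take registers $X_1,\dots,X_s$ of the first kind and $Y_1,\dots,Y_s$ of the second. The constraints in $\mathcal C$ are $Y_j-X_j\in\{0,1\}$ for all $j$ and, for $j\ge2$,
$$X_j\equiv0\ (\mathrm{mod}\ 4)\Rightarrow Y_{j-1}=0,\qquad X_j\equiv2\ (\mathrm{mod}\ 4)\Rightarrow Y_{j-1}=d-1 .$$
Let $\mathcal C_0$ require $Y_s=0$, and let $\mathcal C_1$ require $Y_s=d-1$.

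This problem has a solution. The all-zero assignment satisfies $\mathcal C$ and $\mathcal C_0$. We claim that, in the system formed by levels $1,\dots,j$, the pair $(X_j,Y_j)$ can always be moved in either direction along
$$(0,0),\ (0,1),\ (1,1),\ \dots,\ (d-1,d-1).$$
This is clear for $j=1$. For $j\ge2$, only a step of $X_j$ from an odd to an even number needs preparation. While $X_j$ is odd it imposes no condition on lower levels, so by induction $Y_{j-1}$ can first be moved to the required end.

Every solution is long. Call a time interval a *sweep of level $j$* if $Y_j$ equals $0$ at one end and $d-1$ at the other. At these ends $X_j=0$ and $X_j\ge d-2$, respectively. A step changes $X_j$ by at most one, because $Y_j$ stays fixed during such a step. Starting from the end with $X_j=0$, consider the first times at which $X_j$ equals $0,2,\dots,d-2$. At these times $Y_{j-1}$ alternates between $0$ and $d-1$. So a sweep of level $j\ge2$ contains $d/2-1$ sweeps of level $j-1$ with disjoint interiors. Every solution therefore has length at least
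$$(s!/2-1)^{s-1}=2^{\Omega(s^2\log s)}.$$

Apply Lemma 4, which uses $O(s^2)$ letters, and let $W$ be a legal word from $x$ to $y$. Let $R$ be the relation of $P(W,\emptyset)$. By Lemma 2, $R$ contains $(a;b|B)$ for every rule $(a,b,B)$, and it omits $(x;y|\emptyset)$. Any compound DAG representing $R$ thus has a collider-free path from $V_x$ to $V_y$. Its word is legal by Lemma 1, so by Lemma 4 the path has $2^{\Omega(s^2\log s)}$ labelled vertices.

For a given $n$, take the largest $s$ for which the construction has at most $n$ letters, and add isolated variables. Then $s^2=\Theta(n)$. □

**Remark 3.** The truth table of the elementary triplets has $T=\binom n2 2^{n-2}$ entries. With the table as input, representability is decidable in time $T^{O(\log\log T)}$ and, under ETH, not in time $T^{o(\log\log T)}$.

## 5 Extensions and Final Comments

### 5.1 Testing an axiom for d-separation

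An *axiom* is a Boolean combination of triplets over a set $N$ of letters, some of which are declared *simple*. It is *sound* if it is true in every compound DAG in which each simple letter labels exactly one vertex. Simple letters are needed for axioms such as Pearl's weak transitivity [12, 1988], in which $c$ is a single vertex:
$$(X;Y|Z)\wedge(X;Y|Z\cup\{c\})\ \Longrightarrow\ (X;c|Z)\vee(c;Y|Z).$$

**Theorem 3.** Soundness of an axiom is PSPACE-complete. Hardness holds already for implications with elementary premises, one elementary conclusion and no simple letters.

*Proof.* For hardness, take the spacing system given by Lemma 4 in the proof of Theorem 2(a). Use the premises $(a;b|B)$, one for each rule, and the conclusion $(x;y|\emptyset)$. By Lemmas 1 and 2, this implication is unsound exactly when there is a legal word from $x$ to $y$. PSPACE is closed under complement, so hardness follows.

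For membership, we look for a counterexample nondeterministically. Guess truth values for the triplets of the axiom that make it false. Let $\Sigma$ be the true triplets and $\Delta$ the false ones.

A triplet $(X;Y|Z)$ holds exactly when each vertex can be given two bits, *head* and *tail*, with the following properties.

1. Vertices of $V_X$ have the tail bit set. Vertices of $V_Y$ have neither bit set.
2. For each arc $u\to v$: if $u\notin V_Z$ and $u$ has a bit set, then $v$ has the head bit set.
3. For each arc $u\to v$: if $v\notin V_Z$ has the tail bit set, or $v\in V_Z$ has the head bit set, then $u$ has the tail bit set.

Indeed, the bits forced from $V_X$ by conditions 2 and 3 record whether a $Z$-active walk from $V_X$ can arrive at a vertex through the head or through the tail of an arc.

Given a counterexample, fix such bits for every triplet in $\Sigma$, and fix a topological order. Give the $i$th simple vertex in this order rank $2i-1$. Give any other vertex rank $2i$ if exactly $i$ simple vertices precede it.

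A *type* consists of a label or the mark "hidden", a rank, and $2|\Sigma|$ bits satisfying condition 1. Guess one type for each simple letter, with distinct odd ranks. Form a directed graph on these types and all types of even rank that have no simple label. Allow an arc whenever conditions 2 and 3 hold for all of $\Sigma$ and the rank does not decrease, but allow no loop at a simple type. For each $(X;Y|Z)\in\Delta$, guess step by step a $Z$-active walk in this graph from a label in $X$ to a label in $Y$. This takes polynomial space, and a counterexample supplies successful guesses.

Conversely, suppose that the guesses succeed. Create one vertex for each simple letter and a fresh vertex for every other occurrence on the guessed walks, and keep the arcs of the walks. Add isolated vertices for unused labels. Ranks are constant on a directed cycle. Each odd rank belongs to one vertex without a loop, and the vertices of even rank induce a disjoint union of paths. So the graph is acyclic. Its bits certify $\Sigma$ and its walks refute $\Delta$, so it is a counterexample. Savitch's theorem completes the proof. □

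### 5.2 Space complexity considerations

Paz [11] sought models that are compact, meaning of size polynomial in the number of variables. No model of size polynomial in the number of compound variables can cover the present class. In fact, the number of bits needed for this class is within a factor $O(\log n)$ of the number needed for all relations induced by finite-valued variables.

**Claim 1.** For $n\ge2$, at least $2^{2^{n-2}}$ relations on $n$ variables are representable by compound DAGs. At most $2^{O(2^n\log n)}$ relations are induced by distributions of finite-valued variables.

*Proof.* Fix $a\ne b$, and let $E$ be any set of triplets of the form $(a;b|Z)$. For a missing triplet on another pair, use the two-letter word. For a missing triplet on $a,b$, use the word that lists all the other letters between $a$ and $b$. By Theorem 1, $E$ is representable.

For the upper bound we use the linear description of independence in Studený [17, 2005]. The triplet $(a;b|Z)$ holds exactly when the linear form $H(aZ)+H(bZ)-H(abZ)-H(Z)$ vanishes at the entropy function $H$ of the distribution. So a PD-induced relation is determined by the span of the forms of its elementary triplets. A basis consists of at most $2^n$ out of fewer than $n^22^n$ forms, and there are at most $(3n^2)^{2^n}$ such choices. □

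### 5.3 Checking equivalence and DAG-representability

Two further problems in [11] take the DAG as given. Both are hard for compound variables.

**Claim 2.** It is coNP-complete to decide whether two compound DAGs have the same relation. It is coNP-hard to decide whether the relation of a compound DAG is represented by an ordinary DAG on $N$.

*Proof.* A distinguishing triplet certifies inequivalence. For hardness, let $\varphi$ be a formula in disjunctive normal form with no contradictory term. Let $N$ consist of its variables and three new letters $a,b,c$.

For each term take $P(w,Z)$, where $w$ lists the variables of the term between $a$ and $b$, and $Z$ is the set of its unnegated variables. For every pair of letters other than $a,b$, add an arc between two fresh vertices with these labels. The relation of the disjoint union consists of the triplets $(a;b|Z')$ for which the assignment $Z'$ falsifies $\varphi$.

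If $\varphi$ is a tautology, this relation is empty, and so it is the relation of a complete DAG. Otherwise it contains $(a;b|Z')$ and $(a;b|Z'\cup\{c\})$ for some $Z'$ not containing $c$. It then violates weak transitivity, and no DAG on $N$ represents it. □

### 5.4 Conditioning and feedback

The proof of Lemma 1 does not use acyclicity. It also remains valid when a fixed set of hidden vertices is added to every conditioning set. Take any finite directed graph, possibly with cycles, with separation defined by active walks. Marginalize it, condition it, and group the remaining vertices into variables. The resulting relation satisfies the criterion of Theorem 1, so it is represented by a compound DAG that is a disjoint union of paths. Thus, once variables may be compound, neither selection nor feedback in this sense produces new independence relations.

We have not treated the variants in which hidden vertices are forbidden or the quotient graph on the variables must be acyclic. We also leave open the factor $\log n$ between the two exponents in Claim 1.
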